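# Deviation Bounds for Projection Correlation by Counting Repeated Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the exponential deviation inequalities for sample projection covariance and correlation, which justify the use of projection correlation for selecting layers in transfer learning. Counting repeated indices bounds every moment of the rescaled sample covariance, and Markov's inequality then gives the tail. No concentration theorem, U-statistic or separate bias estimate is needed. The resulting bounds have explicit universal constants, hold at every sample size, and depend more favorably on the projection variances. Consistent location of the phase transition follows by a union bound.

## 1. Introduction

The projection correlation of (Zhu et al., 2017) measures dependence between random vectors through angles. The paper (Anonymous, n.d.), called the source paper below, uses it to decide how many layers of a pre-trained network to transfer. Its main result, Theorem 2.1, bounds the estimation error exponentially, in every dimension and without moment conditions. Its Theorem 3.1 is an application to finding the layer with the largest projection correlation.

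The closest earlier result is Theorem 1 of (Liu et al., 2022), which has the same form and is proved from an exponential inequality for U-statistics. A second route is available through the bounded difference inequality (McDiarmid, 1989). It was used for the related centered kernel alignment in (Cortes et al., 2012), and it applies to general V-statistics (Maurer & Pontil, 2019). The supplements of the source paper and of (Liu et al., 2022) were not available to us, so our account of those two papers rests on their main texts.

Both routes carry two costs. First, they import a concentration theorem. Its usual proof combines a bound on moment generating functions with either an average over permutations (Hoeffding, 1963) or a martingale. Second, the estimator is biased, so the terms with repeated indices need a separate estimate, which must then be combined with the tail bound.

This note removes both costs with one count. The estimator is an average over 5-tuples of observations. When a power of this average is expanded, each new tuple either uses five new observations, and so contributes exactly the population value, or repeats an index. Repeats inside a tuple cause the bias and repeats between tuples cause the fluctuation, but the proof need not distinguish them. The only inequalities it uses are Markov's, Cauchy–Schwarz, the union bound and $1-x\le e^{-x}$.

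The moment argument is borrowed from combinatorics. It was used for subgraph and hypergraph counts in (Janson et al., 2004; Janson & Ruciński, 2011). Our version is closest to the proof of the Chernoff bound in (Hązła & Holenstein, 2015), which builds on (Impagliazzo & Kabanets, 2010). The expansion of a doubly centered sum is standard (Székely et al., 2007; Zhu et al., 2017). Handling the ratio through the boundedness of the sample correlation follows (Cortes et al., 2012). Our contribution is to apply the moment argument directly to the biased estimator, which yields a proof from first principles in about a page.

Section 2 defines the estimator and states the main theorem. Section 3 gives the application to layers. All proofs appear in the supplemental material after the references, where Section A contains the whole proof of the main theorem.

## 2. Projection correlation and its estimation

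Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Define the angles

$$
a_{klr}=\arccos\frac{(X_k-X_r)^{\mathrm T}(X_l-X_r)}{\|X_k-X_r\|\,\|X_l-X_r\|}\in[0,\pi],
$$

with $a_{klr}=0$ when the denominator vanishes. Define $b_{klr}$ in the same way from the $Y_i$. The squared projection covariance is given by the formula $S_1+S_2-2S_3$ of (Zhu et al., 2017), which reads

$$
\mathrm{Pcov}(X,Y)^2=E\big[a_{143}(b_{143}+b_{253}-2b_{243})\big]. \tag{1}
$$

Section C relates (1) to the integral form of the definition and shows that the proof covers that form too, even for distributions with atoms. The squared projection correlation is

$$
\mathrm{PC}(X,Y)^2=\frac{\mathrm{Pcov}(X,Y)^2}{\sqrt{\gamma_x\gamma_y}},\qquad
\gamma_x=\mathrm{Pcov}(X,X)^2,\quad \gamma_y=\mathrm{Pcov}(Y,Y)^2, \tag{2}
$$

where $0/0=0$.

Let $(\boldsymbol X,\boldsymbol Y)$ denote the first $n$ observations. With a dot marking an index averaged over $[n]=\{1,\dots,n\}$, put

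$$
A_{klr}=a_{klr}-\bar a_{k\cdot r}-\bar a_{\cdot lr}+\bar a_{\cdot\cdot r},\qquad
B_{klr}=b_{klr}-\bar b_{k\cdot r}-\bar b_{\cdot lr}+\bar b_{\cdot\cdot r},
$$

$$
\widehat{\mathrm{Pcov}}(\boldsymbol X,\boldsymbol Y)^2=n^{-3}\sum_{k,l,r=1}^nA_{klr}B_{klr}. \tag{3}
$$

The estimator $\widehat{\mathrm{PC}}(\boldsymbol X,\boldsymbol Y)^2$ is obtained by using (3) for each of the three covariances in (2).

**Theorem 2.1.** *Let $M=2\pi^2$, $c_1=4$, $c_2=1/(400M^2)$ and $m=\min\{\gamma_x,\gamma_y\}$. For every $n\ge1$ and $\varepsilon>0$,*

$$
\Pr\big\{|\widehat{\mathrm{Pcov}}(\boldsymbol X,\boldsymbol Y)^2-\mathrm{Pcov}(X,Y)^2|\ge\varepsilon\big\}\le c_1\exp\{-c_2n\varepsilon^2\}, \tag{4}
$$

$$
\Pr\big\{|\widehat{\mathrm{PC}}(\boldsymbol X,\boldsymbol Y)^2-\mathrm{PC}(X,Y)^2|\ge\varepsilon\big\}\le 3c_1\exp\{-c_2n\varepsilon^2m^2/4\}. \tag{5}
$$

*Moreover, $m^2/4$ may be replaced in (5) by*

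$$
\gamma=\min\Big\{\frac{\gamma_x^3\gamma_y^3}{64M^4},\ \frac{\gamma_x^2\gamma_y^2}{64M^4},\ \frac{\gamma_x\gamma_y}{4}\Big\}.
$$

**Remark 2.2.** This contains Theorem 2.1 of the source paper, which assumes $\varepsilon<1$ and $n\ge10\pi^2/\varepsilon$ and has $5c_1\exp\{-c_2n\varepsilon^2\gamma\}$ on the right of (5). That theorem leaves $c_1$ and $c_2$ unspecified. We have not optimized them, and Hoeffding's inequality would give a better numerical value of $c_2$.

**Remark 2.3.** The source paper prints a minus sign before $\bar a_{\cdot\cdot r}$ and $\bar b_{\cdot\cdot r}$. This is a misprint: it would add $4n^{-1}\sum_r\bar a_{\cdot\cdot r}\bar b_{\cdot\cdot r}$ to (3) and make the estimator inconsistent. The signs above are those of (Liu et al., 2022).

## 3. Locate the phase transition

Let $\mathbf\Phi^1,\dots,\mathbf\Phi^J$, $J\ge2$, be the feature maps of a pre-trained network, and let $(X^t,Y^t)$ follow the target distribution. Write $\omega_j^2=\mathrm{PC}(\mathbf\Phi^j(X^t),Y^t)^2$, and let $\widehat\omega_j^2$ be its estimate from $n$ independent target observations. The phase transition begins at the maximizer $j^*$ of $\omega_j^2$, and $\widehat j$ denotes any maximizer of $\widehat\omega_j^2$. The definition of $j^*$ presumes a unique maximizer, so the margin

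$$
\delta=\min_{j\ne j^*}(\omega_{j^*}^2-\omega_j^2)
$$

is positive. In this section $\gamma$ is the smallest of its $J$ values over the layers.

**Theorem 3.1** (location consistency)**.** *For every $n\ge1$,*

$$
\Pr\{\widehat j\ne j^*\}\le12J\exp\{-c_2n\delta^2\gamma/4\}. \tag{6}
$$

*Consequently, for $0\le\tau<1/2$ and $c_1'=13J$, the bound*

$$
\Pr\{\widehat j=j^*\}>1-c_1'\exp\{-c_2'n^{1-2\tau}\gamma\} \tag{7}
$$

*holds in each of the following cases.*

1. *The network and target distribution are fixed, and $c_2'=c_2\delta^2/4$.*
2. *They may vary with $n$, subject to $\delta\ge c_3n^{-\tau}$ for some $c_3>0$, and $c_2'=c_2c_3^2/4$.*

**Remark 3.2.** The source paper states (7) under its Assumption 1, that every positive gap $\Delta_j=\omega_j^2-\omega_{j+1}^2$ exceeds $c_3n^{-\tau}$. Case 1 proves this statement for a fixed distribution, where the assumption is not needed. If the distribution may vary with $n$, Assumption 1 does not imply (7) with constants independent of $n$. Section D gives a counterexample, which is why case 2 places the condition on $\delta$.

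## References

Anonymous. Selection of general convolutional layers with projection correlation. Manuscript submitted to ICML, n.d.

Cortes, C., Mohri, M., and Rostamizadeh, A. Algorithms for learning kernels based on centered alignment. *Journal of Machine Learning Research*, 13:795–828, 2012.

Escanciano, J. C. A consistent diagnostic test for regression models using projections. *Econometric Theory*, 22(6):1030–1051, 2006.

Hązła, J. and Holenstein, T. Upper tail estimates with combinatorial proofs. In *STACS*, 2015. arXiv:1405.2349.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Impagliazzo, R. and Kabanets, V. Constructive proofs of concentration bounds. In *APPROX-RANDOM*, 2010.

Janson, S. and Ruciński, A. Upper tails for counting objects in randomly induced subhypergraphs and rooted random graphs. *Arkiv för Matematik*, 49:79–96, 2011.

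Janson, S., Oleszkiewicz, K., and Ruciński, A. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92, 2004.

Liu, W., Ke, Y., Liu, J., and Li, R. Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117(537):428–443, 2022. arXiv:1908.06597.

Liu, Y. and Shang, P. Measuring feature-label dependence using projection correlation statistic. arXiv:2504.19180, 2025.

Maurer, A. and Pontil, M. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. Measuring and testing dependence by correlation of distances. *The Annals of Statistics*, 35(6):2769–2794, 2007.

Zhu, L., Xu, K., Li, R., and Zhong, W. Projection correlation between two random vectors. *Biometrika*, 104(4):829–843, 2017.

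---

# Supplemental Material

## A. Proof of Theorem 2.1

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be independent and let $\theta\in[0,1]$. For each $i=(i_1,\dots,i_5)\in[n]^5$, let $\xi_i\in[0,1]$ be a measurable function of $Z_{i_1},\dots,Z_{i_5}$, with $E\xi_i=\theta$ whenever the entries of $i$ are distinct. Then $V=n^{-5}\sum_i\xi_i$ satisfies*

$$
\Pr\{|V-\theta|\ge t\}\le4\exp\{-nt^2/100\}\qquad\text{for all }t>0.
$$

*Proof.* Fix an integer $d\ge1$, and let $W$ be a product of fewer than $d$ of the $\xi_i$, with repetitions allowed. Call a tuple *fresh* if its entries are distinct and avoid the at most $5(d-1)$ indices occurring in $W$. If a uniformly random tuple is drawn one entry at a time, each of its five entries has fewer than $5d$ values to avoid. So at most a fraction $25d/n$ of all tuples are not fresh.

If $i$ is fresh, independence gives $E[W\xi_i]=\theta\,EW$. Otherwise $E[W\xi_i]\le EW$. Averaging over $i$ gives

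$$
E[WV]\le(\theta+25d/n)\,EW.
$$

Each of $1,V,\dots,V^{d-1}$ is an average of such products, so it can take the place of $W$. Chaining these $d$ inequalities gives

$$
EV^d\le(\theta+25d/n)^d,
$$

which also holds trivially for $d=0$.

For the upper tail we may assume $\theta+t\le1$, since $V\le1$. Take $d=\lfloor nt/50\rfloor$. By Markov's inequality,

$$
\Pr\{V\ge\theta+t\}\le\Big(\frac{\theta+t/2}{\theta+t}\Big)^d\le(1-t/2)^d\le e^{t/2-nt^2/100}\le2e^{-nt^2/100}.
$$

The lower tail is the upper tail for the variables $1-\xi_i$. ∎

**The covariance.** Fix $r$. Every row and column of $(B_{klr})_{k,l}$ sums to zero, and the angles are symmetric in $k$ and $l$. Hence

$$
\sum_{k,l}A_{klr}B_{klr}=\sum_{k,l}a_{klr}B_{klr}=\sum_{k,l}a_{klr}\big(b_{klr}+\bar b_{\cdot\cdot r}-2\bar b_{\cdot lr}\big).
$$

Writing out the averages, with $i=(k,l,r,k',l')$,

$$
\widehat{\mathrm{Pcov}}(\boldsymbol X,\boldsymbol Y)^2=n^{-5}\sum_{i\in[n]^5}h_i,\qquad h_i=a_{klr}\big(b_{klr}+b_{k'l'r}-2b_{k'lr}\big).
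$$

Here $|h_i|\le M$, and by (1), $Eh_i=\mathrm{Pcov}(X,Y)^2$ when the entries of $i$ are distinct. Lemma A.1 with $Z_k=(X_k,Y_k)$, $\xi_i=(h_i+M)/(2M)$ and $t=\varepsilon/(2M)$ gives (4).

**The correlation.** Write $C=\mathrm{Pcov}(X,Y)^2$ and $\rho=\mathrm{PC}(X,Y)^2$, and mark sample versions with hats. By (4), $\gamma_x$ and $\gamma_y$ are limits in probability of averages of squares, so $m\ge0$. The bound (5) is trivial if $m=0$, so let $m>0$.

By Cauchy–Schwarz, $|\widehat\rho|\le1$ and $\widehat C=\widehat\rho\sqrt{\widehat\gamma_x\widehat\gamma_y}$, even when the square root vanishes. With $u=\widehat\gamma_x/\gamma_x$ and $v=\widehat\gamma_y/\gamma_y$, it follows that

$$
\widehat\rho-\rho=\frac{\widehat C-C}{\sqrt{\gamma_x\gamma_y}}+\widehat\rho\,\big(1-\sqrt{uv}\big).
$$

Suppose that $|\widehat C-C|$, $|\widehat\gamma_x-\gamma_x|$ and $|\widehat\gamma_y-\gamma_y|$ are all less than $m\varepsilon/2$. Then the first term is less than $\varepsilon/2$ in absolute value. So is the second, because $\sqrt{uv}$ lies between $u$ and $v$, and both differ from 1 by less than $\varepsilon/2$. Thus $|\widehat\rho-\rho|<\varepsilon$. Applying (4) at level $m\varepsilon/2$ to the pairs $(X,Y)$, $(X,X)$ and $(Y,Y)$, and taking a union bound, proves (5).

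Finally, $\gamma_x,\gamma_y\le M$ by (1), so $\gamma\le(mM)^2/(64M^4)\le m^2/4$. ∎

## B. Proof of Theorem 3.1

If $|\widehat\omega_j^2-\omega_j^2|<\delta/2$ for all $j$, then $j^*$ is the unique maximizer of $\widehat\omega_j^2$. Theorem 2.1 with $\varepsilon=\delta/2$ and a union bound over the layers give (6). To obtain (7), use $n\delta^2\ge\delta^2n^{1-2\tau}$ in case 1 and $n\delta^2\ge c_3^2n^{1-2\tau}$ in case 2. ∎

## C. The integral form and tied observations

The source paper introduces the squared projection covariance as

$$
\iiint\mathrm{cov}^2\{I(\alpha^{\mathrm T}X\le u),\,I(\beta^{\mathrm T}Y\le v)\}\,dF_{\alpha^{\mathrm T}X,\beta^{\mathrm T}Y}(u,v)\,d\alpha\,d\beta, \tag{8}
$$

and identifies it with (1). Its angles are undefined when observations are tied, as class labels are. We check that Theorem 2.1 extends to (8) in that case.

The normalization that matches (1) gives each unit sphere its uniform measure of total mass $2\pi$. The measure of an intersection of two hemispheres is then

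$$
\int I(\alpha^{\mathrm T}X_k\le\alpha^{\mathrm T}X_r)\,I(\alpha^{\mathrm T}X_l\le\alpha^{\mathrm T}X_r)\,d\alpha=\pi-a_{klr},
$$

provided we reset $a_{klr}=-\pi$ when $X_k=X_l=X_r$ (Escanciano, 2006; Liu & Shang, 2025). Reset $b_{klr}$ likewise. Taking $(u,v)=(\alpha^{\mathrm T}X_3,\beta^{\mathrm T}Y_3)$ and expanding the square with independent copies turns (8) into

$$
E\big[(\pi-a_{143})\{(\pi-b_{143})+(\pi-b_{253})-2(\pi-b_{243})\}\big].
$$

This equals (1), because the three $b$'s have the same mean. If $X$ and $Y$ have no atoms, the reset does not change (1).

If they have atoms, use the reset angles in (3) as well. The entries with $k=r$ or $l=r$ may stay at zero, since Lemma A.1 places no condition on the means of terms with repeated indices. Section A then applies with $|h_i|\le2M$ in place of $|h_i|\le M$, and still $\gamma\le(2mM)^2/(64M^4)\le m^2/4$. Both theorems therefore hold with $c_2/4$ in place of $c_2$.

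## D. The counterexample in Remark 3.2

Let $n\ge2$, and let $Y$ and $U$ be independent and uniform on $[0,1]$. Using an independent coin, set $Y'=Y$ with probability $s=1-n^{-2}$ and $Y'=U$ otherwise.

For two uniform variables with joint distribution function $F$, the integral (8) is a fixed positive multiple of $\int(F(u,v)-uv)^2\,dF(u,v)$. For $(Y',Y)$ we have $F(u,v)-uv=s(\min\{u,v\}-uv)$, so the latter integral equals

$$
s^3\int_0^1u^2(1-u)^2\,du+s^2(1-s)\int_0^1\!\!\int_0^1(\min\{u,v\}-uv)^2\,du\,dv=\frac{s^3}{30}+\frac{s^2(1-s)}{90}.
$$

Dividing by its value at $s=1$ gives $\rho_n:=\mathrm{PC}(Y',Y)^2=s^2(1+2s)/3\in(1/3,1)$.

Let $J=3$, let $\mathbf\Phi^j$ read the $j$th coordinate of the input, and let the response be $Y$. The two inputs $(Y,U,Y')$ and $(Y',U,Y)$ give

$$
(\omega_1^2,\omega_2^2,\omega_3^2)=(1,0,\rho_n)\quad\text{and}\quad(\rho_n,0,1).
$$

In both models the only positive gap is $\Delta_1>1/3$, so Assumption 1 of the source paper holds with $c_3=1/3$ and $\tau=0$. All marginals are uniform, so $\gamma$ is a positive constant.

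However, $j^*=1$ in the first model and $j^*=3$ in the second, while their samples of size $n$ coincide with probability at least $1-1/n$. The two success probabilities of any estimator therefore sum to at most $1+1/n$. They cannot both tend to one, as (7) would require with constants independent of $n$. ∎
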